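\documentclass[oribibl]{llncs}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{observation}{Observation}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}

\title{Truthful Black-Box Reductions\\ for Bidders Who Rank Bundles Alike}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask when an approximation algorithm for welfare maximization can be made truthful at almost no loss, without a prior, for multi-parameter bidders. We consider \emph{anonymous} problems, such as combinatorial auctions: feasibility does not depend on who receives which bundle, and bundles may stay unsold. For a class of valuations closed under scaling, let $w_\gamma$ be the largest $w$ such that, among some $w$ bundles, each is preferred to all the others by a factor more than $1+\gamma$ by some valuation. If $w_\gamma$ is finite for all $\gamma>0$, then for each fixed $\epsilon>0$ any $\alpha$-approximation algorithm for the class yields a universally truthful $(\alpha-\epsilon)$-approximate mechanism, using a number of calls polynomial in the numbers of bidders and bundles. The mechanism is \emph{stable}: a winner cannot change the allocation without changing her own bundle. If some $w_\gamma$ is infinite, no stable reduction has these guarantees. As an application, we obtain a polynomial-time universally truthful $(1-\frac1e-\epsilon)$-approximation for combinatorial auctions with valuations $g_i(f(S))$, where $f$ is a public integer-valued monotone submodular function and each $g_i$ is an arbitrary private nondecreasing concave function with $g_i(0)=0$.
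\end{abstract}

\section{Introduction}

In combinatorial auctions, truthfulness can be very expensive. Welfare for monotone submodular bidders can be approximated within $1-\frac1e$ by value queries \cite{Von08}, yet a universally truthful mechanism with polynomially many value queries loses a polynomial factor \cite{Dob11}. Goel, Karande and Wang \cite{GKW} proposed to avoid this barrier by making part of the valuation public. In their model a set $S$ of television slots reaches a publicly known number $f(S)$ of viewers, and advertiser $i$ values it at $v_if(S)$ for a private number $v_i$. They converted any approximation algorithm for this problem into a truthful mechanism at a logarithmic loss. Huang, Wang and Zhou \cite{HWZ} then made the loss arbitrarily small.

Both reductions rely on a bidder being a single number. But an advertiser may have a budget, or diminishing returns, or a minimum audience below which the campaign is useless. Her value is then $g_i(f(S))$ for a private \emph{curve} $g_i$. The bidders still agree on which bundles are better, but the number of private parameters is unbounded. Goel et al.\ suggest the general program of separating valuations into common and private parts. We ask how much has to be common for truthfulness to be almost free, in the following setting.

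\medskip
\noindent\textbf{\textsc{Anonymous welfare maximization}}: There is a finite set $X$ of \emph{bundles} and a public class $\V$ of valuations $v:X\to\mathbb{R}_{\ge0}$, closed under multiplication by nonnegative scalars. A \emph{supply} is a finite multiset of bundles. A problem is a nonempty family $\F$ of \emph{feasible} supplies, closed under deleting bundles. Each of $n$ bidders has a private valuation in $\V$. The goal is to give the bundles of a feasible supply to distinct bidders so as to maximize total value. A bidder who receives nothing has value zero.
\medskip

In a combinatorial auction, bundles are nonempty sets of items, and a supply is feasible if its sets are disjoint.

\subsubsection*{Our Results and Techniques}

The relevant quantity turns out to be the number of different favourites that bidders can have. The \emph{disagreement number} $w_\gamma(\V)$ is the largest $w$ for which there are $v_1,\dots,v_w\in\V$ and $x_1,\dots,x_w\in X$ with
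\begin{equation}\label{eq:w}
v_i(x_i)\ >\ (1+\gamma)\,v_i(x_j)\qquad\text{for all } i\ne j .
\end{equation}
For nondecreasing curves $g_i$ applied to a common $f$, it equals $1$.

Theorem \ref{thm:main} converts any $\alpha$-approximation algorithm for $\V$ into a universally truthful mechanism with ratio $\alpha-\epsilon$. For fixed $\epsilon$ and bounded $w_{\epsilon/15}$, the overhead is polynomial in $n$ and in the size of a net for \emph{one} bidder's valuation. This gives the following universally truthful mechanisms, for every fixed $\epsilon>0$.
\begin{enumerate}
\item For arbitrary nondecreasing curves of a public score in $\{0,\dots,K\}$, every anonymous problem has a reduction with loss $\epsilon$ and overhead $\mathrm{poly}(n,K)$.
\item For nondecreasing concave curves of a public monotone submodular score in $\{0,\dots,K\}$, combinatorial auctions with $m$ items have ratio $1-\frac1e-\epsilon$ in time $\mathrm{poly}(n,m,\log K)$. This includes the television auction with budget-capped values $\min\{v_if(S),b_i\}$, where $v_i$ and $b_i$ are private. Bidders may also put private integer weights on a constant number of audiences. With value queries, $1-\frac1e$ is optimal for submodular welfare even for identical, non-strategic bidders \cite{MSV}.
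\item Packing advertisements into commercial breaks has a polynomial-time approximation scheme when each advertiser has a private nondecreasing table of values over a public list of lengths.
\end{enumerate}

Theorem \ref{thm:lower} is a converse for \emph{stable} mechanisms, in which a winner cannot change the allocation without changing her own bundle. Our mechanism is stable, as is every maximal-in-range mechanism with a fixed tie-breaking order. For fixed $\gamma$ and \emph{every} class with large $w_\gamma$, a stable universally truthful reduction needs $2^{\Omega(w_\gamma^{1/13})}$ calls to keep its loss below $\gamma/10^4$. Hence finite disagreement numbers characterize the classes that have almost lossless stable reductions with polynomially many calls (Corollary \ref{cor:iff}).

The vector-fitting method of \cite{GKW} runs the algorithm on a net of all bid profiles. With private curves there are too many profiles. We enumerate the valuations of only a constant number of leading bidders, and represent everybody else by copies of a random sample. The difficulty is that the algorithm may return a supply that suits the sample and nobody else. We show that bounded disagreement prevents this for all supplies at once, with a relative error independent of the numbers of bidders and bundles.

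\subsubsection*{Future Directions}

We do not prove the converse for mechanisms that are not stable. Our reduction is randomized and its loss is additive, so it is polynomial and almost lossless when $\alpha$ is a constant. It would be interesting to remove either restriction. It would also be interesting to handle non-concave curves in time polynomial in $\log K$.

\subsubsection*{Related Work}

The closest works are \cite{GKW} and \cite{HWZ}. The latter treats all symmetric single-parameter problems and contains initial positive and negative results for multi-parameter ones. We claim no improvement for valuations $v_if(S)$. Other prior-free reductions need an algorithm that verifies an integrality gap \cite{LS} or a fully polynomial approximation scheme \cite{DR}, and give truthfulness in expectation. Bayesian reductions begin with \cite{HL}. No general prior-free reduction exists, even for single-parameter problems \cite{CIL}. Further lower bounds appear in \cite{Suk,GLT,BHL}. Our converse takes from this line of work the idea of a hidden solution that cannot be found again after winners raise their bids.

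For unrestricted submodular bidders, truthful mechanisms achieve $\Omega(1/\sqrt m)$ with value queries \cite{DNS05}, and much more with demand queries (see, e.g., \cite{AS}). For matroid rank sums, $1-\frac1e$ is achievable truthfully in expectation \cite{DRY}. Curves of $f(S)=|S|$ give multi-unit auctions, which have a universally truthful approximation scheme polynomial in $\log K$ \cite{Voc}; we do not recover that running time. For multiple knapsacks, Chekuri and Gamzu \cite{CG} gave a truthful $(\frac12-\epsilon)$-approximation for single-minded bidders.

Random sampling of bidders is standard \cite{GHW,DNS06}, and Balcan et al.\ \cite{BBHM} analyzed it by uniform convergence for revenue. Treating a few leading bidders separately is familiar from \cite{DN}. Our sampling lemmas adapt the leave-one-out argument of \cite{Cla,GW} and the two-sample method of \cite{VC}.

\medskip
\noindent\textbf{Organization}: Sections \ref{prelim} and \ref{basic} contain definitions and basic facts. Section \ref{sfit} develops sample-fitting. Section \ref{main} proves the reduction, and Section \ref{lower} proves the converse.

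\section{Preliminaries}\label{prelim}

\subsection{Truthfulness and Reductions}

A deterministic mechanism is \emph{truthful} if reporting her valuation always maximizes a bidder's value minus her payment. We call it \emph{stable} if, whenever a bidder who receives a bundle changes her bid and receives the same bundle, the whole allocation stays the same. This is the condition of \cite{DS}, imposed only on winners. A \emph{universally truthful} mechanism is a distribution over deterministic truthful mechanisms. It is stable if all of them are.

A \emph{reduction} knows $X$ and $\V$ but learns about $\F$ only by calling a black-box algorithm. Everything it allocates must come from one supply returned to it during the run, as in \cite{BHL}.

\subsection{Maximal-in-range Mechanisms}

Fix a list $\mathcal{R}$ of feasible supplies, called the \emph{range}. The maximal-in-range mechanism chooses a supply in $\mathcal{R}$, and a matching of its bundles to the bidders, of largest reported welfare. With Vickrey--Clarke--Groves payments it is truthful. The allocation and payments take polynomially many matching computations per supply.

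We break ties by position in $\mathcal{R}$ and then lexicographically. The mechanism is then stable: among the outcomes that give bundle $x$ to bidder $i$, the one it prefers does not depend on $i$'s bid.

\section{Notation and Basic Properties}\label{basic}

For a list $I$ of bidders (or valuations) and a supply $Y$, let $W(I,Y)$ be the maximum value of a matching between them. Let $\OPT(I)=\max_{Y\in\F}W(I,Y)$. The black box $\B$ accepts any finite list $I$ from $\V$ and returns $\B(I)\in\F$ with $\E\,W(I,\B(I))\ge\alpha\,\OPT(I)$. We write $U$ for the optimal welfare of the $n$ real bidders, and assume $U>0$. A bundle is \emph{usable} if it occurs in a feasible supply.

\begin{observation}\label{obs}
Every real bidder values every usable bundle at most $U$. If $k$ valuations in a list $I$ change by at most $\eta$ on usable bundles, then $W(I,Y)$ changes by at most $k\eta$ for every $Y\in\F$.
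\end{observation}

\begin{definition}[Net]
A finite set $\N\subseteq\V$ is an $\eta$-net if for every $v\in\V$ there is $v'\in\N$ with $|v(x)-v'(x)|\le\eta$ for all $x$ such that $v(x)\le1$.
\end{definition}

Bounded disagreement always gives nets of size polynomial in $|X|$. In the applications we construct nets explicitly, and these can be much smaller.

\begin{lemma}\label{lem:net}
If $0<\eta\le1$ and $w\ge w_\eta(\V)$, then $\V$ has a $7\eta$-net of size at most $(|X|+1)^{\lceil1/\eta\rceil w^2(w+1)}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:net}.\qed\end{proof}

\section{Sample-Fitting Mechanisms}\label{sfit}

\subsection{A Simple Mechanism for Few Bidders}

Take an $\frac{\epsilon}{2n}$-net $\N$ and the range $\{\B(I):I\in\N^n\}$. By Observation \ref{obs}, some $I\in\N^n$ has the property that $U\cdot W(I,Y)$ is within $\epsilon U/2$ of the true welfare of $Y$, for every feasible $Y$. So $\B(I)$ has expected true welfare at least $(\alpha-\epsilon)U$, and the maximal-in-range mechanism does at least as well.

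This takes $|\N|^n$ calls. To handle many bidders, we will let a sample stand in for most of them. The next subsection justifies this.

\subsection{Exchanging One Sample for Another}

Fix $0<\gamma\le1$, an integer $w\ge w_\gamma(\V)$ and a set $I$ of bidders. Put $\theta_j=U(1+\gamma)^{-j}$. A \emph{request} of \emph{level} $j\ge1$ is a pair $e=(x,j)$ with $x\in X$. Its strong and weak neighbourhoods are
$$\Gamma^+(e)=\{i\in I:v_i(x)>\theta_j\}\ \subseteq\ \Gamma(e)=\{i\in I:v_i(x)>\theta_{j+1}\}.$$
For a set $E$ of requests, $\Gamma^+(E)$ and $\Gamma(E)$ denote the unions.

\begin{definition}[Exposed bidder]
A bidder $i$ is $(J,N)$-exposed to $Q\subseteq I$ if some request $e$ of level at most $J$ has $i\in\Gamma^+(e)$ and $|\Gamma(e)\cap(Q\setminus\{i\})|\le N$.
\end{definition}

Thus an exposed bidder likes a bundle for which $Q$ has few substitutes.

\begin{lemma}\label{lem:exposed}
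Let $Q$ contain each member of $P\subseteq I$ independently with probability $\rho>0$. The expected number of members of $P$ that are $(J,N)$-exposed to $Q$ is at most $(2N+1)wJ/\rho$.
\end{lemma}
\begin{proof}
First fix $Q$. For each exposed $i\in Q$ choose a witnessing request $e_i$, and draw arcs from $i$ to the other exposed members of $\Gamma(e_i)\cap Q$. Out-degrees are at most $N$, so every subgraph has average degree at most $2N$, and there is a proper colouring with $2N+1$ colours. Suppose $i\ne i'$ have the same colour and witnesses $(x_i,j),(x_{i'},j)$ of the same level. Then
$$v_i(x_i)>\theta_j=(1+\gamma)\theta_{j+1}\ge(1+\gamma)v_i(x_{i'}).$$
By \eqref{eq:w}, at most $w$ bidders share a colour and a level. So $Q$ has at most $(2N+1)wJ$ exposed members.

For random $Q$, whether $i$ is exposed is independent of whether $i\in Q$. Therefore $\rho\sum_{i\in P}\Pr[i\text{ is exposed}]\le(2N+1)wJ$.\qed
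\end{proof}

Now put each bidder of $I$ independently into $S$ with probability $q$, into $T$ with probability $q$, and otherwise into neither, where $0<q\le\frac12$. Define
$$\Delta_{J,N}(S,T)=\max_E\ \bigl(|\Gamma^+(E)\cap S|-|\Gamma(E)\cap T|\bigr),$$
where $E$ ranges over the sets of requests of level at most $J$ with $|\Gamma(E)\cap T|\le N$. The empty set shows that $\Delta_{J,N}\ge0$.

\begin{lemma}\label{lem:two}
For $J,N\ge1$ we have $\E\,\Delta_{J,N}(S,T)\le104\,(wJ)^2N^{8/9}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:two}.\qed\end{proof}

The bound is sublinear in $N$ and does not involve $|I|$ or $|X|$, so we can sum it over all levels. Let $N_J=\lceil(1+\gamma)^J\rceil$, fix a level $J_0\ge 1$, and put
$$\Err(S,T)=\sum_{J>J_0}\gamma\,\theta_J\,\Delta_{J,N_J}(S,T).$$
Since $N_J\le2(1+\gamma)^J$, Lemma \ref{lem:two} gives
\begin{equation}\label{eq:err}
\E\,\Err(S,T)\ \le\ \gamma U\cdot208\,w^2\sum_{J>J_0}J^2(1+\gamma)^{-J/9}.
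\end{equation}
Call a bidder \emph{rare for $T$} if she is $(J_0,N_{J_0})$-exposed to $T$.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose bundles are given to distinct members of $S$, with total value at most $U$. Suppose also that no recipient whose value exceeds $\theta_{J_0}$ is rare for $T$. Then we can discard bundles of total value at most $\Err(S,T)$ and give the others to distinct members of $T$, so that each keeps at least a $(1+\gamma)^{-2}$ fraction of its value.
\end{lemma}
\begin{proof}
Discard the bundles of value zero. A bundle $x$ whose recipient values it in $(\theta_j,\theta_{j-1}]$ makes the request $e=(x,j)$, and the recipient lies in $\Gamma^+(e)$. Let $E_J$ be the multiset of these requests of level at most $J$. The total value is at most $U$, so $|E_J|\le N_J$. Join each request $e$ to $\Gamma(e)\cap T$. A matched bundle keeps at least a fraction $\theta_{j+1}/\theta_{j-1}=(1+\gamma)^{-2}$ of its value.

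Let $u_J$ be the number of requests missed by a maximum matching of $E_J$. If $J\le J_0$, every request in $E_J$ has more than $N_{J_0}\ge|E_J|$ neighbours, so $u_J=0$. For any $J$ with $u_J>0$, Hall's theorem gives $E\subseteq E_J$ with $u_J=|E|-|\Gamma(E)\cap T|$. Then $|\Gamma(E)\cap T|\le N_J$, and $|E|\le|\Gamma^+(E)\cap S|$ because recipients are distinct. Hence $u_J\le\Delta_{J,N_J}(S,T)$.

Augmenting paths never unmatch a request. By processing $E_1,E_2,\dots$ in turn, we obtain one matching that misses exactly $u_J$ requests of $E_J$ for every $J$. A missed request of level $j$ has value at most $\theta_{j-1}=\sum_{J\ge j}\gamma\theta_J$. So the missed value is at most $\sum_J\gamma\theta_Ju_J\le\Err(S,T)$.\qed
\end{proof}

\section{The Main Result}\label{main}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le\frac12$ and $w\ge w_{\epsilon/15}(\V)$. There is an integer $k=(w/\epsilon)^{O(1)}$ for which the following holds. Given an $\frac{\epsilon}{15k}$-net $\N$, there is a stable, universally truthful reduction whose expected welfare is at least $\alpha-\epsilon$ times the optimum, for every anonymous problem and every $\alpha$-approximate black box for $\V$. It makes $(2n|\N|)^{O(k)}$ calls, each on $k+O(n/\epsilon)$ valuations, and does polynomial additional work per call.
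\end{theorem}

We draw three consequences, each for fixed $\epsilon>0$. Their proofs are in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:curves}
Let $f:X\to\{0,\dots,K\}$ be public and let $\V$ consist of all $g\circ f$ with $g$ nonnegative and nondecreasing. In any anonymous problem, an $\alpha$-approximation algorithm for $\V$ yields a universally truthful $(\alpha-\epsilon)$-approximate mechanism, with $\mathrm{poly}(n,K)$ calls and polynomial work per call.
\end{corollary}

\begin{corollary}\label{cor:sub}
Fix $d$. Let $f_1,\dots,f_d:2^{[m]}\to\{0,\dots,K\}$ be public monotone submodular functions that vanish on $\emptyset$. Suppose bidder $i$ values $S$ at $g_i\bigl(\sum_ca_{ic}f_c(S)\bigr)$, where the weights $a_{ic}\in\{0,\dots,K\}$ and the nondecreasing concave function $g_i$ with $g_i(0)=0$ are private. There is a universally truthful $(1-\frac1e-\epsilon)$-approximate combinatorial auction that uses value queries and runs in time $\mathrm{poly}(n,m,\log K)$.
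\end{corollary}

\begin{corollary}\label{cor:knap}
Suppose advertisements are to be packed into any number of breaks of given capacities. Each bidder gets at most one advertisement and has a private nondecreasing table of values over a public list of lengths. There is a universally truthful $(1-\epsilon)$-approximate mechanism that runs in time polynomial in the input size.
\end{corollary}

\subsection{Constructing the Range $\mathcal{R}$}

Let $\gamma=\epsilon/15$, $r=\lceil1/\gamma\rceil$ and $q=1/(r+1)$. Let $J_0$ be the least positive integer for which the right side of \eqref{eq:err} is at most $\gamma U/r$. It does not depend on $U$. The sum in \eqref{eq:err} is $O(\gamma^{-3})(1+\gamma)^{-J_0/18}$, so $J_0$ and $N_{J_0}$ are $(w/\epsilon)^{O(1)}$. Put
$$h=\lceil r(2N_{J_0}+1)wJ_0/\gamma\rceil,\qquad k=\lceil rh/\gamma\rceil .$$
The mechanism is as follows. Every call to $\B$ uses fresh coins.
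\begin{enumerate}
\item Put each bidder into the sample $S$ independently with probability $q$. Let $R$ be the set of the other bidders.
\item Call $\B$ on $S$ a total of $\lceil\gamma^{-2}\rceil$ times, and let $Z$ be the largest value of $W(S,\cdot)$ obtained. Let $\Lambda$ consist of $0$ and, if $Z>0$, the numbers $2^{-j}/Z$ for $0\le j\le\lceil\log_2(r/\gamma^2)\rceil$.
\item Enumerate all $\lambda\in\Lambda$, all $H\subseteq S$ with $|H|\le2k$, and all lists of at most $k$ members of $\N$. Append to the list $r$ copies of $\lambda v_i$ for each $i\in S\setminus H$. Call $\B$ on the result and add its answer to $\mathcal{R}$.
\item Run the maximal-in-range mechanism with range $\mathcal{R}$ on the bidders in $R$. Bidders in $S$ receive nothing and pay nothing.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}

Fix all coins. Sampled bidders have utility zero whatever they bid, and the range does not depend on the bids in $R$. So the mechanism is universally truthful and stable. The bound on calls is immediate. It remains to bound the welfare, and we may assume $\alpha\ge\epsilon$.

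\medskip\noindent\textbf{An ideal list.}
Fix an optimal allocation. A \emph{leader} is a bidder whose value in it exceeds $U/k$. There are fewer than $k$ leaders. Let $I$ be the set of the other bidders. Let $G$ be the value that the members of $R$ receive in this allocation, so that $\E\,G\ge(1-\gamma)U$.

Put $T_0=S\cap I$. For the analysis, assign each member of $R\cap I$ independently and uniformly to one of $T_1,\dots,T_r$. Any two of $T_0,\dots,T_r$ are distributed as the two samples in Section \ref{sfit}. By the choice of $J_0$, each of
$$D_1=\sum_{c=1}^r\Err(T_c,T_0),\qquad D_2=\sum_{c=1}^r\Err(T_0,T_c)$$
has expectation at most $\gamma U$.

Let $H_0$ consist of the members of $T_0$ that are rare for some $T_c$ with $c\ge1$. Whether a bidder is rare is independent of her own class. So Lemma \ref{lem:exposed} gives $\E|H_0|\le r(2N_{J_0}+1)wJ_0\le\gamma h$, and $|H_0|\le h$ with probability at least $1-\gamma$.

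The \emph{ideal list} $V^\circ$ consists of the leaders in $R$ and $r$ copies of $T_0\setminus H_0$.

\medskip\noindent\textbf{The ideal list has a large optimum.}
Suppose $|H_0|\le h$. Start from the optimal allocation, and let the leaders in $R$ keep their bundles. Members of $T_c$ have values at most $U/k\le\theta_{J_0}$, so Lemma \ref{lem:exchange} moves their bundles to the $c$-th copy of $T_0$. Discard the bundles that land on copies of $H_0$. Their original value is at most $rhU/k\le\gamma U$. Hence $\OPT(V^\circ)\ge(1+\gamma)^{-2}(G-D_1-\gamma U)$. Since $G\le U$ and $\OPT(V^\circ)\ge0$,
\begin{equation}\label{eq:low}
\OPT(V^\circ)\ \ge\ G-D_1-3\gamma U .
\end{equation}

\noindent\textbf{The ideal list overrates no supply.}
Take any $Y\in\F$ and an optimal matching of $Y$ to $V^\circ$. Its restriction to the $c$-th copy of $T_0\setminus H_0$ is a feasible allocation to real bidders, so it has value at most $U$. None of its recipients is rare for $T_c$. Lemma \ref{lem:exchange} moves these bundles to $T_c$, and the leaders keep theirs. The new recipients are distinct members of $R$, so $(1+\gamma)^2W(R,Y)\ge W(V^\circ,Y)-D_2$. Since $W(R,Y)\le U$,
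\begin{equation}\label{eq:up}
W(R,Y)\ \ge\ W(V^\circ,Y)-D_2-3\gamma U\qquad\text{for all }Y\in\F .
\end{equation}

\noindent\textbf{Some call is close to the ideal list.}
As $\alpha\ge2\gamma$, each call in Step 2 has value at least $\gamma\,\OPT(S)$ with probability at least $\gamma$. So $Z\ge\gamma\,\OPT(S)$ except with probability $e^{-1/\gamma}\le\gamma$. Call the outcome \emph{good} if this holds and $|H_0|\le h$. It is good with probability at least $1-2\gamma$.

We claim that in a good outcome there are a list $V$ in Step 3 and a number $U'>0$ with
\begin{equation}\label{eq:fit}
|U'\,W(V,Y)-W(V^\circ,Y)|\ \le\ 2\gamma U\qquad\text{for all }Y\in\F .
\end{equation}
Let $H$ consist of $H_0$ and the leaders in $S$, so that $|H|\le2k$. Once $U'\ge U$ is chosen, represent each leader $i\in R$ by a member of $\N$ approximating $v_i/U'$. By Observation \ref{obs}, this contributes at most $\gamma U'$ to the left side of \eqref{eq:fit}. There are two cases.
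\begin{itemize}
\item If $r\,\OPT(S)\le\gamma U$, take $U'=U$ and $\lambda=0$. Ignoring the copies contributes at most another $\gamma U$.
\item Otherwise $Z\le U\le rZ/\gamma^2$. Then some $\lambda\in\Lambda$ has $U'=1/\lambda\in[U,2U]$, and the copies are represented exactly.
\end{itemize}
This proves the claim.

Condition on a good outcome and let $Y=\B(V)$, which belongs to $\mathcal{R}$. Two applications of \eqref{eq:fit} give $\E\,W(V^\circ,Y)\ge\alpha\,\OPT(V^\circ)-4\gamma U$. By \eqref{eq:low} and \eqref{eq:up}, the conditional expected welfare is at least $\alpha G-D_1-D_2-10\gamma U$. This expression never exceeds $U$, so the outcomes that are not good cost at most $2\gamma U$ in expectation. The expected welfare is therefore at least
$$\alpha(1-\gamma)U-2\gamma U-10\gamma U-2\gamma U\ \ge\ (\alpha-15\gamma)U\ =\ (\alpha-\epsilon)U .$$
This proves Theorem \ref{thm:main}.\qed

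\section{A Converse for Stable Mechanisms}\label{lower}

\begin{theorem}\label{thm:lower}
Let $0<\gamma\le1$, let $t$ be an even integer that is sufficiently large in terms of $\gamma$, and let $n=t^{13}$. Suppose $w_\gamma(\V)\ge n$. Then there are $n$ bundles with the following property. For every stable, universally truthful reduction that makes at most $2^t$ calls on $n$ bidders, there are an anonymous problem on these bundles, a deterministic $\frac{t}{t+1}$-approximate black box, and $n$ bids on which the expected welfare is less than $1-\gamma/5000$ times the optimum.
\end{theorem}

To combine the two theorems, let $\V$ be a class on a possibly infinite universe of bundles, so that $w_\gamma(\V)$ may be infinite. An instance specifies a finite subset $X$ of the universe.

\begin{corollary}\label{cor:iff}
The following are equivalent.
\begin{enumerate}
\item $w_\gamma(\V)$ is finite for every $\gamma>0$.
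\item For every $\epsilon>0$ there is a stable, universally truthful reduction with $\mathrm{poly}(n,|X|)$ calls that has ratio $\alpha-\epsilon$ for every anonymous problem and every $\alpha$-approximate black box for $\V$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma \ref{lem:net} and Theorem \ref{thm:main} show that the first statement implies the second. If some $w_\gamma$ is infinite, we may take $\gamma\le1$. Then Theorem \ref{thm:lower} refutes the second statement for $\epsilon=\gamma/10^4$.\qed
\end{proof}

The idea behind Theorem \ref{thm:lower} is as follows. A good supply must contain the favourites of the high bidders, so the query that finds it must essentially identify them. It must also serve many low bidders. If a few of those raise their bids, a stable mechanism has to find the same supply again. But it can no longer tell the old high bidders from the new ones.

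\subsection{Constructing the Black Box}

The notation of Section \ref{main} is no longer in force. Take $n$ valuations and bundles satisfying \eqref{eq:w}, and identify $x_i$ with $i\in[n]$. After scaling, $v_i(i)=1$ and $v_i(j)\le1-\gamma/2$ for $j\ne i$. Put
$$\alpha=\tfrac{t}{t+1},\qquad k=t^5,\qquad m=t^6,\qquad G=n^{2k},\qquad M=n^{3t}.$$
Note that $\log G=o(m)$. Draw $G$ \emph{words} independently and uniformly from $[n]^m$, and divide them by index into $M$ equal \emph{buckets}. We also use a word to denote its set of entries. The feasible supplies are the subsets of the sets $T\cup F$, where $T$ is a drawn word and $|F|\le t^4$. For a query $I$ and $T\in[n]^m$, let
$$\psi_I(T)=\max_{|F|\le t^4}W(I,T\cup F).$$
We identify queries that induce the same order on the numbers $W(I,Y)$ and $\alpha W(I,Y)$, for $Y\subseteq[n]$. All comparisons below depend only on this order, and there are now finitely many queries. Assign an independent uniform bucket to each query.

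The \emph{champion} of $I$ is the word in its bucket that maximizes $\psi_I$. The black box selects the champion if its value is at least $\alpha\,\OPT(I)$. Otherwise it selects the best of all drawn words. It returns the selected word together with the best $F$. Ties are broken by fixed orders. Every outcome of this construction is a deterministic $\alpha$-approximate black box.

\begin{lemma}\label{lem:tail}
Let $\pi=1/(GM)$. For every query $I$ there is a value $z_I$ of $\psi_I$ such that, for uniform $T\in[n]^m$,
$$\Pr[\psi_I(T)>z_I]\le\pi\qquad\text{and}\qquad\Pr[\psi_I(T)\ge\alpha z_I]\ge n^{2t^2}\pi .$$
\end{lemma}
\begin{proof}
Let $z_I$ be the largest value for which $C=\{T:\psi_I(T)\ge z_I\}$ has probability at least $\pi$. The first inequality follows. Split the $m$ positions into $t^3$ blocks of length $t^3$. Let $C_b$ be the set of words that agree with some member of $C$ outside block $b$. The Loomis--Whitney inequality \cite{LW} states that $\Pr[C]^{t^3-1}\le\prod_b\Pr[C_b]$. So some $b$ has $\Pr[C_b]\ge\pi^{1-1/t^3}\ge n^{2t^2}\pi$.

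A word in $C_b$ reaches value $z_I$ with at most $t^4+t^3$ extra bundles. Keeping only the $t^4$ of these that contribute most to the matching retains an $\alpha$ fraction of the value. Hence $\psi_I\ge\alpha z_I$ on $C_b$.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix the coins of the reduction. For a tuple $V$ of bidders, let $p(V)$ be the profile in which each $i$ occurring in $V$ bids $t\,v_i$ and each other $i$ bids $v_i$. Draw $V$ uniformly from $[n]^k$. We consider the profile $p(V)$ and all the profiles $p(VA)$, where $A\in[n]^t$ is appended to $V$.

A \emph{lazy run} on a profile starts with no \emph{known} words. Each query \emph{opens} its bucket and makes its champion known. It is then answered by the rule of the black box, with the known words in place of all drawn words. The run is stopped after $2^t$ queries.

Call $A$ \emph{linked} if the lazy run on $p(VA)$ knows a word that misses at most $k/600$ entries of $V$ and at least $t/2$ entries of $A$. For a bucket $c$, let $\mathcal{A}_c$ be the set of tuples $A$ for which the lazy run on $p(VA)$ opens $c$.

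\begin{lemma}\label{lem:events}
With probability $1-o(1)$ as $t\to\infty$, uniformly over reductions, all of the following hold.
\begin{enumerate}
\item[(a)] Distinct queries in these lazy runs have distinct buckets, and every lazy run coincides with the real run.
\item[(b)] Some drawn word has distinct entries and begins with $V$. No two drawn words share $m/4$ distinct entries.
\item[(c)] At most a $t\,6^{-t}$ fraction of the tuples $A$ are linked.
\item[(d)] If $\mathcal{A}_c$ has density at most $5^{-t}$ in $[n]^t$, then no word in bucket $c$ contains a set $P$ of $m/2$ distinct entries with $P^t\subseteq\mathcal{A}_c$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:events}.\qed\end{proof}

Assume these events. Call bidder $i$ \emph{satisfied} if she receives bundle $i$ on $p(V)$. Suppose, for a contradiction, that all but at most $k/1000$ bidders in $V$, and at least $m/2+t^4$ bidders outside $V$, are satisfied. The allocation comes from an answer $T\cup F$. By (a), $T$ is the champion of some query $I^*$ in this run. Let $c$ be its bucket. The word $T$ misses at most $k/1000+t^4\le k/600$ entries of $V$. It also contains a set $P$ of $m/2$ satisfied bidders outside $V$.

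Suppose a bidder who bids $v_i$ and receives bundle $i$ raises her bid to $t\,v_i$. Adding her two incentive constraints shows that the $v_i$-value of what she receives cannot fall. So she still receives bundle $i$, and by stability the allocation is unchanged. Repeating this, for every $A\in P^t$ the allocation on $p(VA)$ equals that on $p(V)$. It comes from an answer whose word shares at least $m/2-t^4$ entries with $T$. By (b) that word is $T$, so by (a) the lazy run on $p(VA)$ opens $c$. Thus $P^t\subseteq\mathcal{A}_c$.

On the other hand, let $A\in\mathcal{A}_c$. By (a) the run on $p(VA)$ asks $I^*$, and so it knows $T$. Hence $A$ is linked or has more than $t/2$ entries in $T$. By (c), the density of $\mathcal{A}_c$ is at most $t\,6^{-t}+2^t(m/n)^{t/2}\le5^{-t}$. This contradicts (d).

So either more than $k/1000$ bidders in $V$ are unsatisfied, or fewer than $m/2+t^4$ bidders outside $V$ are satisfied. At most $m+t^4$ bidders are served, and $tk=m$. In either case the welfare on $p(V)$ is at most $2m+t^4-\gamma m/2000$. By (b), the optimum is at least $2m-k$. The expected ratio is therefore at most $1-\gamma/4000+o(1)$. This remains true after averaging over the coins of the reduction, so it holds for some fixed black box and some fixed $V$.\qed

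\appendix

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Let $s=w^2(w+1)$. We first show that for every $Y\subseteq X$ and $\theta>0$ there is a \emph{kernel}: a set $Y'\subseteq Y$ with $|Y'|\le s$ such that every $v\in\V$ with $v\le\theta$ on $Y'$ has $v\le(1+\eta)^2\theta$ on $Y$.

Let $\mathcal{U}$ be the set of $v\in\V$ that have some $x_v\in Y$ with $v(x_v)>(1+\eta)^2\theta$. If $\mathcal{U}$ is empty, take $Y'=\emptyset$. Otherwise put $Y(v)=\{x\in Y:v(x)>(1+\eta)\theta\}$. Among any $v_0,\dots,v_w\in\mathcal{U}$, some $i\ne j$ have $x_{v_j}\in Y(v_i)$, since otherwise $w_\eta>w$. Apply this to independent draws from any finitely supported distribution on $\mathcal{U}$. It follows that some $x\in Y$ lies in $Y(v)$ with probability at least $\frac1{w(w+1)}$. There are finitely many sets $Y(v)$, so the minimax theorem gives a distribution $\mu$ on $Y$ with $\mu(Y(v))\ge\frac1{w(w+1)}$ for all $v\in\mathcal{U}$.

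Call $x$ \emph{new} for $Y'$ if some $v\in\V$ has $v(x)>(1+\eta)\theta$ and $v\le\theta$ on $Y'$. Among $s+1$ independent draws from $\mu$, at most $w$ are new for the other $s$. By symmetry, there is a set $Y'$ of at most $s$ bundles whose new bundles have measure at most $\frac{w}{s+1}<\frac1{w(w+1)}$. If some $v\in\mathcal{U}$ had $v\le\theta$ on $Y'$, all of $Y(v)$ would be new. So $Y'$ is a kernel.

The \emph{signature} of $v$ lists a kernel of $\{x:v(x)\le j\eta\}$ with $\theta=j\eta$, for each $j=1,\dots,\lceil1/\eta\rceil$. Suppose $u$ and $v$ have the same signature and $u(x)\le1$. Take the least $j\ge1$ with $u(x)\le j\eta$. Since $v\le j\eta$ on their common $j$-th kernel,
$$v(x)\le(1+\eta)^2j\eta\le(1+\eta)^2(u(x)+\eta)\le u(x)+7\eta .$$
Also $u(x)\le v(x)+7\eta$, by symmetry if $v(x)\le1$ and trivially otherwise. One valuation for each signature therefore forms a $7\eta$-net of the stated size.\qed

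\section{Proof of Lemma \ref{lem:two}}\label{app:two}

Put $d=wJ$. All requests below have level at most $J$. We first show that few sets suffice to represent all neighbourhoods.

\begin{lemma}\label{lem:bracket}
For every $P\subseteq I$ with $|P|=M$ there is a family $\mathcal{C}$ of at most $(M+1)^{2\sqrt{dM}}$ subsets of $P$ with the following property. For each set $E$ of requests, some $C\in\mathcal{C}$ satisfies $\Gamma^+(E)\cap P\subseteq C\subseteq\Gamma(E)$.
\end{lemma}
\begin{proof}
For $Q\subseteq P$, let $C(Q)$ be the set of members of $P\setminus Q$ that are $(J,0)$-exposed to $Q$. This set can only shrink as $Q$ grows. Let $\mathcal{C}=\{C(Q):|Q|\le2\sqrt{dM}\}$.

Given $E$, put $P'=P\setminus\Gamma(E)$. Every $Q\subseteq P'$ has $\Gamma^+(E)\cap P\subseteq C(Q)$. It suffices to find such a $Q$ with $|Q|\le2\sqrt{dM}$ and $C(Q)\cap P'=\emptyset$. If $M\le d$, take $Q=P'$. Otherwise let $Q_0$ contain each member of $P'$ independently with probability $\rho=\sqrt{d/M}$, and put $Q=Q_0\cup(C(Q_0)\cap P')$. Then $C(Q)\subseteq C(Q_0)\setminus Q$ is disjoint from $P'$. By Lemma \ref{lem:exposed}, $\E|Q|\le\rho M+d/\rho=2\sqrt{dM}$.\qed
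\end{proof}

Next we use a small part of $T$ to confine the relevant bidders to a small set. Let $\lambda=N^{-1/9}/2$, and let $Q$ contain each member of $T$ independently with probability $\lambda$. Let $P$ consist of the members of $(S\cup T)\setminus Q$ that are $(J,N)$-exposed to $Q$, and put $M=|P|$. A bidder's exposure is independent of where she herself is placed. So Lemma \ref{lem:exposed} with $\rho=q\lambda$ gives
$$\E\,M\ \le\ 2q\cdot\frac{(2N+1)d}{q\lambda}\ \le\ 12\,d\,N^{10/9}.$$

Condition on $Q$ and $S\cup T$. This fixes $P$ and the family $\mathcal{C}$ of Lemma \ref{lem:bracket}. Each member of $P$ is independently in $S$ with probability $1/(2-\lambda)$, and otherwise in $T$. Let $\xi_i=1-\lambda$ in the first case and $\xi_i=-1$ in the second. These variables have mean zero and lie in $[-1,1]$. Put $D=\max_{C\in\mathcal{C}}\sum_{i\in C}\xi_i$. Taking $E=\emptyset$ in Lemma \ref{lem:bracket} shows that $\emptyset\in\mathcal{C}$, so $D\ge0$. The standard maximal inequality from Hoeffding's lemma, together with $\ln(M+1)\le10M^{1/10}$, bounds the conditional expectation of $D$ by
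$$\sqrt{2M\ln|\mathcal{C}|}\ \le\ 7\,d^{1/4}M^{4/5}.$$

Now let $|\Gamma(E)\cap T|\le N$. Since $Q\subseteq T$, every member of $\Gamma^+(E)\cap S$ lies in $P$. For the set $C\in\mathcal{C}$ corresponding to $E$ we have $(1-\lambda)|C\cap S|-|C\cap T|\le D$. Hence
$$|\Gamma^+(E)\cap S|-|\Gamma(E)\cap T|\ \le\ |C\cap S|-|C\cap T|\ \le\ \frac{\lambda|C\cap T|+D}{1-\lambda}\ \le\ 2\lambda N+2D .$$
By Jensen's inequality,
$$\E\,\Delta_{J,N}\ \le\ N^{8/9}+14\,d^{1/4}\bigl(12\,d\,N^{10/9}\bigr)^{4/5}\ \le\ 104\,d^2N^{8/9}.$$
This proves Lemma \ref{lem:two}.\qed

\section{Proofs of Corollaries \ref{cor:curves}, \ref{cor:sub} and \ref{cor:knap}}\label{app:cor}

\noindent\textbf{Corollary \ref{cor:curves}.}
Of two bundles, the one with the larger score is weakly preferred by everybody, so $w_\gamma=1$. The curves $\eta\lfloor\min\{g,1\}/\eta\rfloor$ give an $\eta$-net. Each is described by at most $1/\eta$ thresholds, so there are at most $(K+2)^{1/\eta}$ of them. Apply Theorem \ref{thm:main}.\qed

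\medskip\noindent\textbf{Corollary \ref{cor:sub}.}
The class is closed under scaling, and its members are monotone submodular. For such bidders, Vondr\'ak's algorithm \cite{Von08} achieves expected ratio $1-\frac1e-\frac\epsilon2$ in polynomial time with value queries. To apply Theorem \ref{thm:main}, we bound $w_\gamma$ and construct a net.

Suppose \eqref{eq:w} holds with $w\ge2$ and $\gamma\le1$. Let $z_i\in\mathbb{R}^d_{\ge0}$ be the vector of scores of $x_i$. Concavity gives $g_i((1+\gamma)s)\le(1+\gamma)g_i(s)$, so $a_i\cdot z_i>(1+\gamma)\,a_i\cdot z_j$ for $j\ne i$. Delete the coordinates that vanish on all the $z_i$. Rescale the others to have maximum $1$, adjusting the weights accordingly. Then
$$a_i\cdot z_i=\max_j\,a_i\cdot z_j\ge\|a_i\|_1/d,\qquad\text{so}\qquad a_i\cdot(z_i-z_j)>\frac{\gamma}{2d}\|a_i\|_1 .$$
The points $z_i\in[0,1]^d$ are thus more than $\gamma/(2d)$ apart in the maximum norm. Hence $w_\gamma\le\lceil2d/\gamma\rceil^d$.

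For the net, take a valuation given by $g$ and $a$. Round each positive weight down to a power of $1+\eta$. Let the \emph{grid} consist of the powers of $1+\eta$ in $[1,dK^2]$. For $1\le j\le1/\eta$, let $t_j$ be the least grid point with $g(t_j)\ge j\eta$, if there is one. Let $g'$ be the least nondecreasing concave function with $g'(0)=0$ and $g'(t_j)\ge j\eta$ for these $j$. It is piecewise linear, and $g'\le g$.

Let $s$ and $s'$ be the weighted scores of a bundle before and after rounding, and suppose $g(s)\le1$. If $s=0$, both values are zero. Otherwise the largest grid point $y\le s'$ is at least $s/(1+\eta)^2$, and
$$g(s)\ \ge\ g'(s')\ \ge\ g'(y)\ \ge\ g(y)-\eta\ \ge\ g(s)-3\eta .$$
Enumerating the rounded weights and the points $t_j$ gives a $3\eta$-net. For fixed $d$ and $\eta$, its size is polynomial in $\log K$.\qed

\medskip\noindent\textbf{Corollary \ref{cor:knap}.}
The bundles are the lengths, scored by rank. A supply is feasible if it can be packed into the breaks. Welfare maximization is the multiple-choice multiple knapsack problem, with one class of items per bidder, and this problem has a randomized polynomial-time approximation scheme \cite[Theorem 1.2]{FKS}. Apply Corollary \ref{cor:curves}.\qed

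\section{Proof of Lemma \ref{lem:events}}\label{app:events}

\noindent\textbf{(a)} The lazy runs make at most $N=2^t(n^t+1)$ queries in total. Perform the runs one after another. Reveal the bucket of a query when it is first asked, and the contents of a bucket when it is first opened. Two distinct queries collide with probability at most $N^2/M=o(1)$. By Lemma \ref{lem:tail}, a query $I$ that opens a fresh bucket has a champion of value less than $\alpha z_I$ with probability at most
$$\exp\bigl(-(G/M)\,n^{2t^2}\pi\bigr)=\exp\bigl(-n^{2t^2-6t}\bigr)=o(1/N).$$

Next fix one lazy run and one drawn word $T$. Consider its queries up to and including the one that makes $T$ known, or all of them if $T$ never becomes known. These are also asked in the lazy run with $T$ deleted from its bucket, and that run is independent of $T$. So the probability that one of them has $\psi_I(T)>z_I$ is at most $2^t\pi$. The sum over all words and runs is $NG\pi=N/M=o(1)$.

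Suppose none of these failures occurs. If the real black box selects the champion of a query $I$, so does the lazy run. Otherwise the best word has value more than $z_I$, because the champion has value at least $\alpha z_I$. All best words are then known, and the lazy run selects the same one. By induction on the queries, the runs coincide.

\medskip\noindent\textbf{(b)} Since $m^2/n=1/t$, the entries of $V$ are distinct with probability $1-o(1)$. Given this, each word independently begins with $V$ and has distinct entries with probability at least $n^{-k}/2$. There are $n^{2k}$ words, so one of them does with probability $1-o(1)$. Two words share $m/4$ distinct entries with probability at most $2^m(m/n)^{m/4}=o(G^{-2})$.

\medskip\noindent\textbf{(c)} Draw $A$ uniformly as well. Condition on the words, the assignment of buckets and the multiset of entries of $VA$. This fixes the lazy run on $p(VA)$, which knows at most $2^t$ words. The order of the $k+t$ entries remains uniform. A word witnessing that $A$ is linked misses at most $k/600+t\le(k+t)/576$ of these entries. The probability that it misses at least $t/2$ of the last $t$ is at most $2^t\,576^{-t/2}=12^{-t}$. So $A$ is linked with probability at most $6^{-t}$, and Markov's inequality gives (c) with probability at least $1-1/t$.

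\medskip\noindent\textbf{(d)} A lazy run does not inspect a bucket before opening it. So $\mathcal{A}_c$ is independent of the words in $c$. Suppose its density is at most $5^{-t}$. Fix a word in $c$ and $m/2$ of its positions, and split these positions into $m/(2t)$ disjoint $t$-tuples. The corresponding tuples of entries all lie in $\mathcal{A}_c$ with probability at most $5^{-m/2}$. A union bound over words and sets of positions gives $G\,2^m\,5^{-m/2}=o(1)$.\qed

\end{document}
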